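# One Boundary Sensor or Two? Sharp Limits on Control and Observer Design for a Parabolic-Elliptic System on a Long Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parabolic equation with damping $\rho$, coupled to an elliptic equation with damping $\gamma>0$, is considered on an interval of length $L$. The coefficients are constant and a band of wavenumbers is unstable. At one end, either the parabolic state ($j=1$) or both states ($j=2$) are measured. The least noise gain of any estimator is shown to be $e^{(\theta_j+o(1))L}$, where $\theta_j$ is the maximum of a Green potential. For one sensor and sufficiently negative coupling, a set of lengths of finite measure is excluded. The same exponents give the least cost of stabilization with one or two inputs. The second signal lowers the exponent if and only if $\rho<\gamma$, and by at most a factor of two, which is sharp. The two-sensor backstepping observer of Alalabi and Morris is exponentially far from optimal. For positive coupling and large $L$, it is outperformed by an observer with one sensor. When the growth rate decreases with the wavenumber, the exponent of the best robustness margin under output feedback is also found.

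*Key words:* parabolic-elliptic systems, observer design, boundary control, performance limits, potential theory.

## 1 Introduction

Models of chemotaxis [1] and of lithium-ion cells [18] couple a diffusing quantity $w$ to a field $v$ that adjusts instantaneously. The simplest linear model is

$$w_t=w_{xx}-\rho w+\alpha v,\qquad 0=v_{xx}-\gamma v+\beta w .$$

The coupling can destabilize a band of wavenumbers. The number of unstable modes then grows in proportion to the length $L$ of the domain.

Systems of this type are stabilized with two boundary inputs in [12, Chap. 10]. Alalabi and Morris [2] give a backstepping controller with one input, and observers with one or two measurements. Their two-measurement observer converges for any coupling once its gain is large. Their single-signal designs need restrictive conditions on the parameters, and they ask whether these can be relaxed. Later work treats Lipschitz nonlinearities under similar conditions [6] and singularly perturbed models [17]. Fredholm backstepping stabilizes self-adjoint systems with one input under gap and controllability assumptions, with estimates in terms of the decay rate [8]. One signal therefore often suffices in principle. We ask how well any design can perform, and how much the second signal adds.

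Throughout, $\gamma>0$, $\alpha\beta\ne0$, some wavenumbers are unstable, and $L\to\infty$ with the coefficients fixed. The first contribution is the exact exponential rate $\theta_j$ of the least control cost and the least noise gain with $j$ signals at $x=L$. The lower bounds cover all controls and all estimators, including nonlinear and time-varying ones. Explicit linear designs match them, except that for $j=1$ and $\alpha\beta<-\gamma^2$ a set of lengths of finite measure is removed. The rates satisfy

$$\tfrac12\theta_1\le\theta_2\le\theta_1,\qquad\text{and}\qquad \theta_2=\theta_1\iff\rho\ge\gamma .$$

The constant $\frac12$ is sharp. Measuring both states on a whole boundary layer of width $o(L)$ does not improve on $\theta_2$.

The second contribution compares the observers of [2] with these limits. Let $k_+$ be the upper edge of the unstable band. Every convergent tuning of the two-measurement observer has noise exponent at least $k_+$. We show that $\theta_2<k_+$, and that $\theta_2/k_+$ can be arbitrarily small. If $\alpha\beta>0$, even $\theta_1<0.8\,k_+$. Finally, for $\alpha\beta\ge-\gamma^2$, we find the exponent of the best robustness margin under output feedback.

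The growth of noise and transient amplification with system size was studied for coupled map lattices and a Ginzburg–Landau equation in [5, 9, 10]. One-sided bounds on the small eigenvalues of Gramians with several inputs follow from logarithmic capacity [13] and Zolotarev numbers [3]. In those bounds the inputs affect the exponent only through their number, so they cannot detect the threshold $\rho=\gamma$. With one signal the Gramian is a Cauchy matrix, and our argument is the classical one with Blaschke products; see [8, 11] for recent uses of Cauchy matrices and Hardy spaces.

The new step is to combine two signals into one rational function on a two-sheeted cover of the half-plane. This gives matching upper and lower bounds. The cover and its symmetry are familiar from the unified transform method [7]. The potential theory is standard [14], and so is the form of the Gramian feedback [16].

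Section 2 describes the unstable modes and compares the two exponents. Stabilization is treated in Section 3, observers in Section 4 and output feedback in Section 5. Section 6 concludes.

## 2 Well-posedness and unstable modes of the system

For $0<x<L$, consider

$$w_t=w_{xx}-\rho w+\alpha v,\tag{1}$$
$$0=v_{xx}-\gamma v+\beta w,\tag{2}$$
$$w_x(0,t)=0,\qquad w_x(L,t)=u_1(t),\tag{3}$$
$$v_x(0,t)=0,\qquad v_x(L,t)=(\beta/\alpha)\,u_2(t).\tag{4}$$

The coefficients are real, $\gamma>0$, and $\kappa:=\alpha\beta\neq0$. The factor $\beta/\alpha$ simplifies the formulas and affects no exponent. Rescaling to $(0,1)$ gives the system of [2] with all four coefficients multiplied by $L^2$.

The index $j$ counts boundary signals:

- For $j=1$, the input is $u=u_1$, with $u_2=0$, and the output is $y=w(L,t)$.
- For $j=2$, the input is $u=(u_1,u_2)$ and the output is $y=(w(L,t),v(L,t))$.

Eliminating $v$ gives a bounded self-adjoint perturbation of the Neumann Laplacian, so the system is well-posed on $L^2(0,L)$ [2, Theorem 1]. The norm of this space is $\|\cdot\|$. Constants $c,C>0$ are independent of $L$, while $C_L$ may depend on it.

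Set

$$a=\gamma-\rho,\qquad z^*=-\kappa/z,\qquad \lambda(z)=a-z-z^* .$$

Then $\lambda(z^*)=\lambda(z)$ and

$$\lambda(z')-\lambda(z)=\frac{(z-z')(z-z'^*)}{z}=(z-z')\Big(1+\frac{\kappa}{zz'}\Big).\tag{5}$$

For $n\ge0$, let $k_n=n\pi/L$ and $z_n=\gamma+k_n^2$. The eigenfunctions are $\phi_n(x)=\cos k_n(L-x)$, with eigenvalues $\lambda_n=\lambda(z_n)$ and $L/2\le\|\phi_n\|^2\le L$. Put $c_n=1$ if $j=1$ and $c_n=(1,\beta/z_n)$ if $j=2$. Integration by parts shows that $\xi_n=\int_0^Lw\phi_n\,dx$ satisfies

$$\dot\xi_n=\lambda_n\xi_n+c_n\cdot u .\tag{6}$$

The uncontrolled solutions are

$$(w,v)=\sum_n b_n\,(1,\beta/z_n)\,e^{\lambda_nt}\phi_n,\qquad y(t)=\sum_n b_nc_ne^{\lambda_nt}.\tag{7}$$

Define $p_2(k)=\gamma+k^2$ and $p_1(k)=\lambda(p_2(k))$. **We assume from now on that the unstable band**

$$\mathcal K=\{k\ge0:\ p_1(k)>0\}$$

**is nonempty.** On $(0,\infty)$ the function $\lambda$ is decreasing or concave, so $\mathcal K$ is a bounded interval. Its right endpoint is $k_+$. If $\kappa\ge-\gamma^2$, then $p_1$ is strictly decreasing. If $\kappa<0$, the assumption forces $a>2\sqrt{-\kappa}$.

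For $0\le\delta\le1$, let

$$D_1^\delta=\{s:\operatorname{Re}s>-\delta\},\qquad D_2^\delta=\{z\ne0:\operatorname{Re}\lambda(z)>-\delta\}.$$

Let $g_j^\delta(\zeta,\zeta')$ be the Green function of $D_j^\delta$, with singularity $-\log|\zeta-\zeta'|$. It is set to zero unless both points lie in the same component. The superscript is omitted when $\delta=0$. For real $s'>-\delta$,

$$g_1^\delta(s,s')=\log^+\Big|\frac{s+s'+2\delta}{s-s'}\Big|.\tag{8}$$

**Lemma 1.**

(a) *Every boundary point of $D_2^\delta$ in the Riemann sphere is regular for the Dirichlet problem. A cycle in $D_2^\delta$ that does not wind around $0$ is homologous to zero there.*

(b) *If $\rho<\gamma$, then $D_2$ is connected. If $\rho\ge\gamma$, then $\kappa>0$ and $D_2$ does not meet the imaginary axis.*

(c) *For $z,z'\neq0$,*
$$g_1^\delta(\lambda(z),\lambda(z'))=g_2^\delta(z,z')+g_2^\delta(z^*,z').\tag{9}$$

(d) *On bounded sets, $g_j^\delta(\zeta,\zeta')\le C+\big|\log|\zeta-\zeta'|\big|$, uniformly in $\delta$.*

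**Proof.** We have

$$\operatorname{Re}\lambda(re^{i\varphi})=a-(r-\kappa/r)\cos\varphi .\tag{10}$$

If $\kappa>0$, this is monotone in $r$. If $\kappa<0$, it is concave in $r$ or positive for all $r$. Thus each ray from $0$ meets $D_2^\delta$ in an interval, and every point of the complement is joined radially, within the complement, to $0$ or $\infty$. The complement also contains real intervals ending at $0$ and at $\infty$. So every boundary point lies in a nondegenerate continuum of the complement, and (a) follows.

If $a>0$, the circle $r=\sqrt{|\kappa|}$ lies in $D_2$ and connects all the radial intervals. If $a\le0$, then $\kappa>0$, and $\operatorname{Re}\lambda=a$ on the imaginary axis. This proves (b).

For $z'\in D_2^\delta$, the two sides of (9) have the same singularities in $z$, by (5). They are harmonic elsewhere in $D_2^\delta$ and vanish at its boundary, so they agree. If either point is outside $D_2^\delta$, both sides are zero.

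Finally, $D_j^1$ omits a closed unit disc with some real centre $z_\circ$. Comparison with the exterior of this disc gives, for points of $D_j^\delta$,
$$g_j^\delta(\zeta,\zeta')\le\log\frac{|(\zeta-z_\circ)\overline{(\zeta'-z_\circ)}-1|}{|\zeta-\zeta'|}.$$
This proves (d). $\square$

The exponents of this paper are defined by

$$U_j(\zeta)=\frac1\pi\int_{\mathcal K}g_j(\zeta,p_j(k))\,dk,\qquad V_j(k)=U_j(p_j(k)),\qquad \theta_j=\max_{k\ge0}V_j(k).\tag{11}$$

To see that the maxima exist, note that

$$|p_2(k)-\zeta|\ge(k-\varkappa)^2,\qquad \varkappa=\sqrt{(\operatorname{Re}\zeta-\gamma)^+}.\tag{12}$$

By Lemma 1(d), the integrand of $U_2$ is therefore bounded in $L^2(\mathcal K)$, locally uniformly in $\zeta$. Vitali's theorem shows that $U_2$ is continuous on $\mathbb C$. By (9),

$$U_1(\lambda(z))=U_2(z)+U_2(z^*).\tag{13}$$

Hence $V_j$ is continuous, positive on $\mathcal K$ and zero elsewhere. Also, $U_2$ vanishes outside $D_2$ and at infinity, and is harmonic in $D_2\setminus p_2(\mathcal K)$. The maximum principle gives $U_2\le\theta_2$ on $\mathbb C$.

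Put $\theta_*=\frac{2\sqrt2}{\pi}\log(1+\sqrt2)=0.7935\ldots$

**Theorem 2.**

(i) *$\theta_1/2\le\theta_2\le\theta_1$. If $\rho\ge\gamma$, then $V_1=V_2$. If $\rho<\gamma$, then $\theta_2<\theta_1$.*

(ii) *$\theta_2<k_+$. If $\kappa>0$, then $\theta_1\le\theta_*k_+$.*

(iii) *Fix $\gamma$ and $\kappa<-\gamma^2$, and let $\rho\uparrow\gamma-2\sqrt{-\kappa}$. Then $|\mathcal K|\to0$, $k_+$ has a positive limit, and*
$$\theta_1\sim\theta_*|\mathcal K|,\qquad\theta_2\sim\tfrac12\theta_*|\mathcal K| .$$

**Proof.** (i) The inequalities follow from (13) and $0\le U_2\le\theta_2$. Let $z\in p_2(\mathcal K)$. If $\rho\ge\gamma$, the imaginary axis separates $z^*<0$ from $p_2(\mathcal K)$, so $U_2(z^*)=0$ by Lemma 1(b). If $\rho<\gamma$, then $D_2$ is connected and $U_2(z^*)>0$. Apply this at a maximum point of $V_2$.

(ii) Let $z_+=p_2(k_+)$ and
$$S(z)=\operatorname{Re}\sqrt{z_+-z}-\operatorname{Re}\sqrt{\gamma-z}.$$
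Since $\operatorname{Re}\sqrt q=\sqrt{(|q|+\operatorname{Re}q)/2}$, we have $0\le S\le k_+$, with $S>0$ off the real axis. The first term of $S$ is harmonic in $D_2$, because $D_2$ misses $[z_+,\infty)$. The formula
$$\operatorname{Re}\sqrt{\gamma-z}=\frac1\pi\int_0^\infty\log\frac{|p_2(k)-z|}{k^2}\,dk$$
then shows that $S-U_2$ is harmonic in $D_2$. Its boundary values are nonnegative. They are positive at the nonreal boundary points, which every component has. Thus $U_2<S\le k_+$ in $D_2$, and $\theta_2<k_+$.

For the second claim, let
$$h(\tau,\tau')=\log\frac{2-\tau^2-\tau'^2}{|\tau^2-\tau'^2|}.$$
The numerator is largest at $\tau=0$, and
$$\int_0^1\log|\tau^2-\tau'^2|\,d\tau'=(1+\tau)\log(1+\tau)+(1-\tau)\log(1-\tau)-2$$
is smallest there. Therefore

$$\max_{|\tau|\le1}\int_0^1h(\tau,\tau')\,d\tau'=\int_0^1\log\frac{2-\tau'^2}{\tau'^2}\,d\tau'=\pi\theta_* .\tag{14}$$

Let $\kappa>0$. By (5), $\lambda(z)=(z_+-z)(1+\kappa/(zz_+))$, and the second factor decreases for $z>0$. So for $k<k'$ in $\mathcal K=[0,k_+)$,
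$$\frac{p_1(k)}{p_1(k')}\ge\frac{k_+^2-k^2}{k_+^2-k'^2}>1 .$$
By (8), $g_1(p_1(k),p_1(k'))\le h(k/k_+,k'/k_+)$. Both sides are symmetric in $k,k'$, and (14) gives $\theta_1\le\theta_*k_+$.

(iii) Put $\varepsilon=a-2\sqrt{-\kappa}$ and $\tau=(\sqrt z-\sqrt{z^*})/\sqrt\varepsilon$, where $z=p_2(k)$. Then $p_1(k)=\varepsilon(1-\tau^2)$. As $\varepsilon\downarrow0$, the band shrinks to $k_0=(\sqrt{-\kappa}-\gamma)^{1/2}>0$. It corresponds to $|\tau|<1$, and $dk=(\frac12+o(1))|\mathcal K|\,d\tau$ uniformly.

In this variable $g_1=h$, so (14) gives the formula for $\theta_1$. The map $z\mapsto z^*$ is a conformal automorphism of $D_2$ and acts on the band by $\tau\mapsto-\tau$. Hence $U_2(z^*)=(1+o(1))U_2(z)$ uniformly, and (13) gives $V_1=(2+o(1))V_2$. $\square$

With one signal, nearly equal eigenvalues must be avoided. Fix $\bar k$ with $p_1<-1$ on $[\bar k,\infty)$, and let

$$\mathcal E=\{L\ge1:\ |z_mz_n+\kappa|<L^{-7}\text{ for some }m\ne n\text{ with }k_m,k_n\le\bar k\}.$$

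**Lemma 3.** *The set $\mathcal E$ has finite measure. It is bounded if $\kappa\ge-\gamma^2$.*

**Proof.** For $m\ne n$, we have $\frac{d}{dL}(z_mz_n)\le-2\gamma\pi^2L^{-3}$. Each of the $O(N^2)$ relevant pairs thus contributes measure $O(N^{-4})$ to $\mathcal E\cap[N,N+1]$. These contributions are summable. If $\kappa\ge-\gamma^2$, then $z_mz_n+\kappa\ge\gamma\pi^2L^{-2}$. $\square$

We call $L$ *admissible* if $j=2$, or if $j=1$ and $L\notin\mathcal E$. All large lengths are admissible unless $j=1$ and $\kappa<-\gamma^2$.

## 3 Stabilization

The cost of stabilization depends on how large a solution (7) can become while its past output stays small. The next three lemmas determine this. Write $\zeta_n=p_j(k_n)$.

**Lemma 4.** *Let $J\subset[0,\bar k]$ be an interval. Along any sequence with $L\to\infty$, $\delta\to0$ and $k_m\to k$, where $k_m\le\bar k$,*
$$\liminf\ \frac1L\sum_{n\ne m,\ k_n\in J}g_j^\delta(\zeta_m,\zeta_n)\ \ge\ \frac1\pi\int_Jg_j(p_j(k),p_j(k'))\,dk' .$$
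*If the lengths are admissible, the limit exists and equality holds.*

**Proof.** The normalized sum is $\frac1\pi\int f_L$, where $f_L$ equals the $n$-th term on $[k_n,k_{n+1})$ and is zero elsewhere.

We first show that $f_L$ converges almost everywhere. Take $k'$ in the interior of $J$ with $p_1(k')\notin\{0,p_1(k)\}$, and let $k_n\le k'<k_{n+1}$. If $p_1(k')<0$, then $f_L(k')=0$ eventually. If $p_1(k')>0$, then by (8) both $g_1^\delta(\lambda_m,\lambda_n)$ and $g_1(\lambda_m,\lambda_n)$ tend to $g_1(p_1(k),p_1(k'))$. By (9) and monotonicity in the domain,
$$0\le(g_2^\delta-g_2)(z_m,z_n)\le(g_1^\delta-g_1)(\lambda_m,\lambda_n)\to0 .$$
Moreover $g_2(z_m,z_n)\to g_2(p_2(k),p_2(k'))$. This follows from continuity if $k\in\mathcal K$, and from $g_2(z_m,z_n)\le g_1(\lambda_m,\lambda_n)\to0$ otherwise. Fatou's lemma now gives the inequality.

For equality it suffices, by Vitali's theorem, to bound $f_L$ in $L^2$. Comparison with an integral gives
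$$\frac1L\sum_{k_n\le\bar k,\ |k_n-\varkappa|\ge\pi/L}\log^2|k_n-\varkappa|\le C,$$
uniformly for bounded $\varkappa$. For $j=2$, combine this with Lemma 1(d) and (12) at $\zeta=z_m$. For $j=1$, formula (5) introduces the further factor $|z_n-z_m^*|$, to which (12) applies with $\zeta=z_m^*$. At most two indices are left over. For them admissibility gives $|z_n-z_m^*|\ge cL^{-7}$, so they contribute $O(L^{-1}\log^2L)$. $\square$

For $0<\delta\le\frac13$, let $\mathcal N=\{n:\lambda_n\ge-\delta\}$. With indices in $\mathcal N$, let $\Lambda=\operatorname{diag}(\lambda_n)$, let $B$ have rows $c_n$, and put

$$W=\Big[\frac{c_m\cdot c_n}{\lambda_m+\lambda_n+4\delta}\Big],\qquad\text{so that}\qquad\Lambda W+W\Lambda=BB^T-4\delta W.\tag{15}$$

For $b\in\mathbb R^{\mathcal N}$ and $y$ as in (7), we have $\|b\|_W^2:=b^TWb=\int_{-\infty}^0e^{4\delta t}|y(t)|^2dt$.

**Lemma 5.** *For each $\varepsilon>0$ there is $\delta>0$ such that, for all large admissible $L$,*
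$$|b_m|\le e^{(V_j(k_m)+\varepsilon)L}\,\|b\|_W\qquad(b\in\mathbb R^{\mathcal N},\ m\in\mathcal N).$$
*In particular, $W$ is positive definite and $\|W^{-1}\|\le CL\,e^{2(\theta_j+\varepsilon)L}$.*

**Proof.** Let $Y(s)=\sum b_nc_n/(\lambda_n-s)$. On the line $\operatorname{Re}s=-3\delta$,
$$|Y(s)|=\Big|\int_{-\infty}^0e^{-st}y(t)\,dt\Big|\le(2\delta)^{-1/2}\|b\|_W .$$
If $j=1$, put $f=Y$. If $j=2$, take $z_\circ$ from the proof of Lemma 1 and put

$$f(z)=\frac{zY_1(\lambda(z))+\alpha Y_2(\lambda(z))}{z-z_\circ}=\frac{z}{z-z_\circ}\sum_{n\in\mathcal N}\frac{b_n}{z-z_n}.\tag{16}$$

The second equality follows from (5): the elliptic measurement cancels the poles at $z_n^*$.

In both cases $|f|\le C\delta^{-1/2}\|b\|_W$ on the boundary of $D_j^{3\delta}$. Inside, $f$ has at most simple poles at the distinct points $\zeta_n$, with residues of modulus at least $c|b_n|$. The function
$$\log|f|-\sum_{n\in\mathcal N}g_j^{3\delta}(\cdot,\zeta_n)$$
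is therefore subharmonic. Apply the maximum principle, let $\zeta\to\zeta_m$ and use Lemma 1(d). This gives
$$|b_m|\le C\delta^{-1/2}\|b\|_W\exp\sum_{n\in\mathcal N\setminus\{m\}}g_j^{3\delta}(\zeta_m,\zeta_n).$$

The sum is at most $(V_j(k_m)+\varepsilon/2)L$ for all $m$, once $\delta$ and $1/L$ are small. Otherwise a sequence of counterexamples with $k_m$ convergent would contradict Lemma 4 and the continuity of $V_j$. Fix such a $\delta$ and take $L$ large. $\square$

The next lemma constructs solutions that attain this bound.

**Lemma 6.** *Let $k\in\mathcal K$ and $\varepsilon>0$. There are $\mu,C>0$ such that the following holds for all large $L$, provided, if $j=1$, that the positive eigenvalues are simple. There is a real solution (7), consisting of unstable modes, with*
$$|y(t)|\le e^{\mu t}\quad(t\le0),\qquad b_m\ge e^{(V_j(k)-\varepsilon)L},\quad m=\lfloor kL/\pi\rfloor .$$
*If $j=2$, then also $|(w,v)(x,t)|\le e^{\mu t+C(L-x)}$ for $t\le0$. If $\kappa\ge-\gamma^2$, then $(-1)^{n-m}b_n\ge0$ for all $n$.*

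**Proof.** Choose a compact interval $J\subset\mathcal K$ that is a neighbourhood of $k$ in $[0,\infty)$ and satisfies
$$\frac1\pi\int_Jg_j(p_j(k),p_j(k'))\,dk'>V_j(k)-\varepsilon/4 .$$
Sums and products below run over $k_n\in J$. For large $L$ they have at most $\bar kL$ terms.

By (8) and (9), there is a compact set $Z\subset D_j$, containing $p_j(J)$, outside which $g_j(\cdot,p_j(k'))\le\varepsilon/(4\bar k)$ for all $k'\in J$. Take a cycle $\Gamma$ in $D_j\setminus Z$ with index $1$ on $Z$ and index $0$ outside $D_j$ [15, Theorem 13.5]. It does not depend on $L$.

The function
$$H(\zeta)=\sum_n\big(g_j(\zeta,\zeta_n)+\log|\zeta-\zeta_n|\big)$$
is harmonic in $D_j$. By Lemma 1(a), its conjugate period along a cycle is proportional to the winding number about $0$; for $j=1$ there are no periods. So $H=\operatorname{Re}F+q\log|\zeta|$, with $F$ holomorphic and $q$ real. Since $H(\bar\zeta)=H(\zeta)$, the Cauchy–Riemann equations show that $\operatorname{Im}F$ is constant on the positive segment $p_j(J)$. We take this constant to be zero. Define
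$$R(\zeta)=\frac{\zeta^{\lfloor q\rfloor}e^{F(\zeta)}}{\prod_n(\zeta-\zeta_n)},\qquad b_n=\operatorname*{Res}_{\zeta_n}R .$$
The $b_n$ are real. They alternate in sign when $p_j$ is monotone, in particular when $\kappa\ge-\gamma^2$. Also,
$$\log|R(\zeta)|=\sum_ng_j(\zeta,\zeta_n)+O(1)$$
on compact subsets of $D_j$, uniformly in $L$. Hence $|R|\le Ce^{\varepsilon L/4}$ on $\Gamma$.

Comparison with a small disc gives $g_j(\zeta,\zeta_m)\ge\log(c/|\zeta-\zeta_m|)$. By Lemma 4, for large $L$,
$$\log|b_m|\ge\sum_{n\ne m}g_j(\zeta_m,\zeta_n)-C\ge(V_j(k)-\varepsilon/2)L .$$

By the residue theorem,
$$y(t)=\frac1{2\pi i}\int_\Gamma R(s)e^{st}\,ds\qquad(j=1),$$
$$(w,v)(x,t)=\frac1{2\pi i}\int_\Gamma R(z)\,(1,\beta/z)\,e^{\lambda(z)t}\cos\big((L-x)\sqrt{z-\gamma}\big)\,dz\qquad(j=2).$$
The cosine is entire in $z$ and is bounded on $\Gamma$ by $e^{C(L-x)}$. On $\Gamma$, the real part of $s$, respectively of $\lambda(z)$, is at least some $\mu>0$. Dividing the solution by $\pm Ce^{\varepsilon L/4}$ gives all the claims. $\square$

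Define the least cost of stabilization, with $\inf\emptyset=\infty$, by
$$N_j(L)=\sup_{\|w_0\|\le1}\ \inf\{\|u\|_{L^2(0,\infty)}:\ \|w(t)\|\to0\}.$$

**Theorem 7.** *We have $\liminf_{L\to\infty}L^{-1}\log N_j(L)\ge\theta_j$. Conversely, for each $\varepsilon>0$ there is $\delta>0$ such that, for all large admissible $L$, the feedback*
$$u=-B^TW^{-1}\xi,\qquad\xi=(\xi_n)_{n\in\mathcal N},$$
*stabilizes (1)–(4) with decay rate $\delta$, and $\|u\|_{L^2}\le e^{(\theta_j+\varepsilon)L}\|w_0\|$. Thus $L^{-1}\log N_j(L)\to\theta_j$ along admissible lengths.*

**Proof.** If $j=1$ and $\lambda_m=\lambda_n>0$ with $m\ne n$, then $\xi_m-\xi_n$ is unaffected by the input and $N_1=\infty$. Otherwise apply Lemma 6 at a maximum point of $V_j$, and take $w_0=\phi_m/\|\phi_m\|$. If $w(t)\to0$, then (6) gives
$$\xi_n(0)=-\int_0^\infty e^{-\lambda_nt}c_n\cdot u(t)\,dt$$
for every unstable mode. Multiplying by $b_n$ and summing,
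$$b_m\|\phi_m\|=-\int_0^\infty y(-t)\cdot u(t)\,dt\le(2\mu)^{-1/2}\|u\|_{L^2}.$$
This proves the lower bound.

Under the stated feedback, (15) gives
$$\frac{d}{dt}\,\xi^TW^{-1}\xi=-4\delta\,\xi^TW^{-1}\xi-|u|^2 .$$
Hence $\|u\|_{L^2}^2\le L\|W^{-1}\|\,\|w_0\|^2$. Lemma 5, applied with $\varepsilon/2$, gives the bound on $u$. Both $\xi$ and $u$ decay at rate $2\delta$. For $n\notin\mathcal N$, equation (6) then gives
$$|\xi_n(t)|\le e^{-\delta t}\big(|\xi_n(0)|+C_L(1+n^2)^{-1}\|w_0\|\big).$$
So $w$ decays at rate $\delta$. $\square$

## 4 Observer design

A known input can be subtracted by linearity, so take $u=0$. The measurement is $y(t)+d(t)$, where $d$ is noise. An *estimator* is any rule that assigns a function $\hat w(t)\in L^2(0,L)$ to the measurement on $[0,t]$. Its *noise gain* is
$$\limsup_{t\to\infty}\ \sup\{\|w(t)-\hat w(t)\|:\ \|w_0\|\le1,\ \sup|d|\le1\}.$$
Let $M_j(L)$ be the infimum of the noise gain over all estimators.

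For the upper bound we use the observer

$$\hat w_t=\hat w_{xx}-\rho\hat w+\alpha\hat v+\sum_{n\in\mathcal N}(W^{-1}B\tilde y)_n\,\phi_n,\qquad0=\hat v_{xx}-\gamma\hat v+\beta\hat w,\tag{17}$$

with homogeneous Neumann conditions. Here $\tilde y=y+d-\hat y$, and $\hat y$ is the output of $(\hat w,\hat v)$. The elliptic equation gives $\|v-\hat v\|\le|\beta|\gamma^{-1}\|w-\hat w\|$.

**Theorem 8.** *We have $\liminf_{L\to\infty}L^{-1}\log M_j(L)\ge\theta_j$. Conversely, for each $\varepsilon>0$ there is $\delta>0$ such that, for all large admissible $L$, the error $e=w-\hat w$ of (17) satisfies*
$$\|e(t)\|\le C_Le^{-\delta t}\|e(0)\|+e^{(\theta_j+\varepsilon)L}\sup|d| .$$
*Thus $L^{-1}\log M_j(L)\to\theta_j$ along admissible lengths.*

**Proof.** Take the solution $w$ of Lemma 6 at a maximum point of $V_j$. For large $T$, the two trajectories $\pm w(\cdot,t-T)$ start in the unit ball. With the noises $\mp y(t-T)$, both give the measurement zero on $[0,T]$. Any estimator therefore has error at least $\|w(\cdot,0)\|\ge b_m\|\phi_m\|$ at time $T$ for one of them.

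If $j=1$ and $\lambda_m=\lambda_n>0$ with $m\neq n$, use instead arbitrary multiples of $e^{\lambda_mt}(\phi_m-\phi_n)$. Their output is zero, so $M_1=\infty$. This proves the lower bound.

For the upper bound, write $e=\sum e_n\phi_n$ and $\mathbf e=(e_n)_{n\in\mathcal N}$. The modes outside $\mathcal N$ evolve freely and decay at rate at least $\delta$. By the Cauchy–Schwarz inequality, their output $q(t)$ satisfies
$$|q(t)|^2\le C_L(1+t^{-1/2})e^{-2\delta t}\|e(0)\|^2 .$$
The other modes satisfy $\dot{\mathbf e}=\Lambda\mathbf e-W^{-1}B(B^T\mathbf e+q+d)$. By (15),
$$\frac d{dt}\|\mathbf e\|_W^2=-4\delta\|\mathbf e\|_W^2-|B^T\mathbf e|^2-2B^T\mathbf e\cdot(q+d)\le-4\delta\|\mathbf e\|_W^2+|q+d|^2 .$$
Integration gives
$$\|\mathbf e(t)\|_W^2\le C_Le^{-2\delta t}\|e(0)\|^2+(2\delta)^{-1}\sup|d|^2 .$$
Finally, $\|\sum_{\mathcal N}e_n\phi_n\|^2\le L\|W^{-1}\|\,\|\mathbf e\|_W^2$. Apply Lemma 5 with $\varepsilon/2$. $\square$

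### 4.1 Measurement of both $w(L,t)$ and $v(L,t)$

Further sensors near the boundary do not lower the exponent.

**Corollary 9.** *Suppose the estimator receives $(w,v)(x,t)$ for every $x\in[L-\ell,L]$, with error at most $1$ at each point, where $\ell=o(L)$. The least noise gain is still $e^{(\theta_2+o(1))L}$.*

**Proof.** Multiply the solution of Lemma 6 by $e^{-C\ell}$ and repeat the lower bound of Theorem 8. The upper bound is unchanged. $\square$

We now turn to the observer of [2, Section 4.1], written on $(0,L)$. For a gain $\omega>0$, called $o_2$ there, let $P(x,x')$ be the Bessel kernel [2, Lemma 4] that solves
$$P_{xx}-P_{x'x'}=\omega P,\qquad P_{x'}(x,0)=0,\qquad P(x,x)=-\omega x/2 .$$
Put $\eta(x')=-P_x(L,x')$ and $\eta_b=-P(L,L)$. The observer is

$$\begin{aligned}\hat w_t&=\hat w_{xx}-\rho\hat w+\alpha\hat v+\eta\tilde y_1,&\hat w_x(0,t)&=0,&\hat w_x(L,t)&=\eta_b\tilde y_1,\\0&=\hat v_{xx}-\gamma\hat v+\beta\hat w+\eta\tilde y_2,&\hat v_x(0,t)&=0,&\hat v_x(L,t)&=\eta_b\tilde y_2.\end{aligned}\tag{18}$$

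By [2, Theorem 12], its noise-free error system is equivalent to the uncontrolled system with $(\rho,\gamma)$ replaced by $(\rho+\omega,\gamma+\omega)$. It therefore converges exactly when $\lambda(z_n+\omega)<0$ for all $n$.

**Theorem 10.** *There is $c>0$ such that, for all large $L$ and every $\omega$ for which (18) converges, the noise gain of (18) is at least $cL^{-5/2}e^{k_+L}$.*

**Proof.** Convergence means in particular that the numbers $(\omega+k_n^2)^{1/2}$ avoid $\mathcal K$. They increase from $\sqrt\omega$ to infinity in steps of at most $\pi/L$. Once $\pi/L<|\mathcal K|$, this forces $\sqrt\omega\ge k_+$.

The kernel equations give, for complex $q$,
$$\cosh(\sqrt q\,x)-\int_0^xP(x,x')\cosh(\sqrt q\,x')\,dx'=\cosh(\sqrt{q+\omega}\,x).$$
Indeed, both sides solve $\psi''=(q+\omega)\psi$ with $\psi(0)=1$ and $\psi'(0)=0$. Put $E(q)=\sqrt q\sinh(\sqrt q\,L)$ and differentiate at $x=L$:

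$$\eta_b\cosh(\sqrt q\,L)+\int_0^L\eta(x)\cosh(\sqrt q\,x)\,dx=E(q+\omega)-E(q).\tag{19}$$

By (10), for large $L$ there is $z$ with $\operatorname{Re}\lambda(z)=0$, $|z|=(1+\omega)^2L^2$ and $|\operatorname{Re}z|\le C$. Let $q=\gamma-z$, which is nonreal, and solve
$$f''-qf=\eta,\qquad f'(0)=0,\qquad f'(L)=-\eta_b .$$
Substitution shows that $(1,\beta/z)f(x)e^{\lambda(z)t}$ solves the error equations of (18), with
$$\tilde y=(1,\beta/z)e^{\lambda(z)t},\qquad d=(1-f(L))\,\tilde y .$$
Test the equation for $f$ against $\cosh(\sqrt q\,x)$ and against $1$. Using (19) at $q$ and at $0$, we obtain
$$1-f(L)=\frac{E(q+\omega)}{E(q)},\qquad\int_0^Lf\,dx=-\frac{E(\omega)}q .$$

For large $L$, both $\sqrt q$ and $\sqrt{q+\omega}$ have real part at least $\frac12|z|^{1/2}$. They thus differ by at most $\omega|z|^{-1/2}\le1/L$. It follows that $|d|\le C$, uniformly in $\omega$ and $L$.

Taking real parts gives a bounded periodic noise and a periodic error. Every other error trajectory with this noise converges to the periodic one. The noise gain is therefore at least
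$$cL^{-1/2}\Big|\int_0^Lf\,dx\Big|\ge\frac{c\sqrt\omega\,\sinh(\sqrt\omega L)}{(1+\omega)^2L^{5/2}}\ge cL^{-5/2}e^{k_+L}.\qquad\square$$

By Theorems 2 and 8, the noise gain of (18) can always be reduced by a factor exponential in $L$. By Theorem 2(iii), the ratio of its exponent to the optimal one is unbounded over the parameters.

### 4.2 Measurement of $w(L,t)$ alone

For positive coupling, one sensor is enough to improve on (18), whatever the size of the coupling.

**Corollary 11.** *Let $\alpha\beta>0$. For a suitable $\delta>0$ and all large $L$, the observer (17) with the single measurement $w(L,t)$ converges and has noise gain at most $e^{0.8k_+L}$. This is exponentially smaller than the noise gain of every convergent observer (18).*

**Proof.** Combine Theorem 2(ii), Lemma 3, and Theorems 8 and 10. $\square$

Injection inside the domain is essential here. The single-measurement observer of [2, Section 4.2] is a copy of the plant whose only correction is $\hat w_x(L,t)=\eta_b\tilde y$.

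**Proposition 12.** *If $\lambda_m,\lambda_n\ge0$ for some $m\ne n$, that observer converges for no real $\eta_b$. This is the case for all large $L$.*

**Proof.** The error generator is self-adjoint. Its quadratic form is that of the plant minus $\eta_b|e(L)|^2$. The function $\phi_m-\phi_n$ vanishes at $L$, so the form is nonnegative on it. The largest eigenvalue is therefore nonnegative. $\square$

When $\kappa<-\gamma^2$, some lengths have to be excluded from Theorems 7 and 8.

**Theorem 13.** *Let $\kappa<-\gamma^2$. For each $\varepsilon>0$, every sufficiently large number is within $\varepsilon$ of a length $L$ with $M_1(L)=N_1(L)=\infty$.*

**Proof.** By (5) and the proofs above, it suffices that $z_mz_n=-\kappa$ for some distinct $k_m,k_n\in\mathcal K$. For small $\tau$, define $q(\tau)>0$ by
$$\big(\gamma+q^2(1+\tau)^2\big)\big(\gamma+q^2(1-\tau)^2\big)=-\kappa .$$
This function is smooth and even, and $q(0)=k_0\in\mathcal K$ is the maximum point of $p_1$. It is not constant on any interval, since the coefficient of $\tau^4$ on the left is $q^4$.

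Put $\ell(\tau)=\pi/(2q(\tau))$. Choose $\tau_0>0$ so that $2|\ell'|<\varepsilon$ and $q(\tau)(1\pm\tau)\in\mathcal K$ on $[0,\tau_0]$. Let $N=m+n$ and $\tau=(m-n)/N\in(0,\tau_0]$. At the length $L=N\ell(\tau)$ we have $k_m=q(\tau)(1+\tau)$ and $k_n=q(\tau)(1-\tau)$, as required.

For fixed $N$, these values of $\tau$ are spaced $2/N$ apart. So for large $N$, the resulting lengths come within $\varepsilon$ of every point of $NI$, where $I=\ell([\tau_0/3,2\tau_0/3])$. Since $I$ is a nondegenerate interval, the sets $NI$ cover a half-line. $\square$

## 5 Output feedback

As in [2, Section 5], the controller now has the single input $u_1$. It uses $j$ measurements. Assume that $\kappa\ge-\gamma^2$ and that no $\lambda_n$ is zero, which removes only the lengths $n\pi/k_+$. The transfer function is
$$G_j(s)=\sum_{n\ge0}\frac{c_n}{\|\phi_n\|^2(s-\lambda_n)} .$$

Consider the plants $G_j+\Delta$ in the Callier–Desoer class that have as many unstable poles as $G_j$ and satisfy $\sup_{\nu\in\mathbb R}|\Delta(i\nu)|<\sigma$. The *robustness margin* $\sigma_j(L)$ is the supremum of those $\sigma$ for which one linear time-invariant controller stabilizes all of them.

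We use the following theorem of Curtain and Glover [4]. Suppose $G=G_u+G_s$, where $G_u$ is strictly proper and rational with all poles in $\operatorname{Re}s>0$. Suppose the impulse response of $G_s$ is integrable against $e^{\varepsilon t}$ for some $\varepsilon>0$. Then the margin equals the smallest Hankel singular value of a minimal realization of $G_u(-s)$. Splitting the series by the sign of $\lambda_n$ puts $G_j$ in this form.

**Theorem 14.** *Let $\kappa\ge-\gamma^2$. As $L\to\infty$ through lengths with no zero eigenvalue,*
$$\frac1L\log\frac1{\sigma_j(L)}\to\max_k\big(V_1(k)+V_j(k)\big).$$
*The limit is $2\theta_1$ for one sensor. For two sensors it is $2\theta_1$ if $\rho\ge\gamma$, and strictly smaller if $\rho<\gamma$.*

**Proof.** Restrict the indices to $\lambda_n>0$. Let $W_i=[c_m\cdot c_n/(\lambda_m+\lambda_n)]$, formed with the vectors $c_n$ for $i$ signals, and let $Q=\operatorname{diag}(\|\phi_n\|^{-2})$. The eigenvalues are distinct, so the diagonal realization of $G_u(-s)$ is minimal. Its Gramians are $QW_1Q$ and $W_j$. Therefore
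$$\frac1{\sigma_j}=\|W_1^{-1/2}Q^{-1}W_j^{-1/2}\|=\max\Big\{\sum_n\|\phi_n\|^2b_nb_n':\ b^TW_1b\le1,\ b'^TW_jb'\le1\Big\}.$$

Here $b^TW_ib=\int_{-\infty}^0|y|^2dt$, which dominates the weighted integral in Lemma 5. All large lengths are admissible. Each of the $O(L)$ terms is thus at most $L\,e^{(V_1(k_n)+V_j(k_n)+2\varepsilon)L}$, which gives the upper bound.

For the lower bound, let $k$ maximize $V_1+V_j$. Apply Lemma 6 at $k$ with one signal to obtain $b$, and with $j$ signals to obtain $b'$. Both quadratic forms are bounded independently of $L$. The two vectors have the same sign pattern, so no term of the sum is negative. The $m$-th term alone is at least $e^{(V_1(k)+V_j(k)-2\varepsilon)L}$.

The last statements follow from Theorem 2(i). $\square$

The examples in [2] lie on both sides of the threshold. The two-measurement observer there is tested with $\gamma=\alpha=\beta=1$ and $\rho=\frac12$. With these coefficients on a long interval, the elliptic sensor improves both $M_j$ and $\sigma_j$ exponentially. The output feedback there is tested with $\gamma=\alpha=\frac14$, $\beta=\frac12$ and $\rho=\frac13$. With these coefficients, the elliptic sensor changes neither exponent.

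## 6 Conclusion

For $\gamma>0$ and a nonempty unstable band, control and estimation of (1)–(4) from one end have costs exponential in the length. Along admissible lengths, the exponents are given by (11). The elliptic signal lowers the exponent exactly when $D_2$ is connected, that is, when $\rho<\gamma$. For $\alpha\beta<-\gamma^2$ it also removes a set of impossible lengths whose gaps tend to zero. For positive coupling, no smallness condition is needed with one sensor, and on long intervals one sensor can give a smaller noise gain than the two-sensor backstepping design.

The results identify exponents only and give no estimate at a prescribed length. The optimal designs use the eigenfunctions, and their decay rate $\delta$, although independent of $L$, may be small. The subexponential factors, the output feedback margin for $\alpha\beta<-\gamma^2$, and the case of variable coefficients are not determined here.
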